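\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\numberwithin{equation}{section}

\title{Gaussian Factor Models and Spurious Correlation Floors\\ in Liquid Restaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A liquid-restaking pool needs a joint model of slashing to judge whether its exposure is diversified. Zhang, Cho, and Marmolejo-Coss\'io build such models by thresholding Gaussian latent factors. We determine how badly the best model of this kind can misstate the variance of nonnegative portfolios. Throughout, $m$ positions share a slash probability $p<1/2$, the true slash events are nonnegatively correlated, and the model keeps the correct marginals but may use any number of factors.

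There is a sharp threshold at $\Gamma(p)=p(1-p)/\phi(\Phi^{-1}(p))^2$. Every such market has a factor model that never overstates variance and understates it by a factor of at most $\Gamma(p)$. For fixed $p$ and any fixed smaller tolerance, there are markets in which every model meeting that tolerance overstates the variance of the equal-weight portfolio by a factor $\Omega(m)$. This is the order of error made by assuming that all positions fail together.

For all $m$ and $p$, the optimal worst-case two-sided error is of order $\min\{m^{1/3},1/p\}$, up to the square of its logarithm. To the same precision, a single mean--variance allocator who fixes a factor model and a safety multiplier before seeing rewards can guarantee a fraction of order $\max\{m^{-1/2},p\}$ of optimal utility, and in the worst case no more. The lower bounds hold even when the true slash distribution is known exactly.
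\end{abstract}

\section{Introduction}

Restaking lets capital that already secures a blockchain serve as collateral for further services. Each commitment, or \emph{slashable position}, earns a reward and can be penalized when a fault occurs. An \emph{allocator} managing a pool of deposits decides how much exposure to place on each position. Positions that rely on the same operator, software client, or cloud provider tend to fail together, so this decision requires a joint model of slash events.

\citet{zhang2026} use a Gaussian latent-factor model for this purpose. A position is slashed when its Gaussian score falls below a threshold. Their Proposition~3.2 shows that every choice of factor loadings gives a valid joint distribution, and their Section~9 recommends encoding observed infrastructure overlaps as conservative loadings. We study the converse of that proposition. Given the true dependence, how well can the best loadings reproduce its portfolio variances?

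Consider $q$ operators and $q$ clients, with one position for each operator--client pair. Operators and clients suffer rare, independent, equally likely faults, and a position is slashed if either of its two components fails. Positions that share a component have correlation close to $1/2$, and all other pairs are independent. Spreading one unit evenly therefore leaves at most $1/q$ of the variance of a single position. Now take any factor model that never understates variance. It must give nearly parallel loadings to positions that share a component. Any two positions are joined by two such links, so all loadings are nearly parallel. In the rare-fault limit, the model reports that at least a third of the variance survives diversification, however large $q$ is (Proposition~\ref{prop:grid}).

\paragraph{Correlation floors as a modeling artifact.}
In the equicorrelated benchmark of \citet{zhang2026}, the variance of a fixed budget falls toward a positive floor as it is spread more widely. The example shows that a factor model can create such a floor in a market that has none. One might avoid it by tolerating some understatement of other portfolios. Our main result identifies exactly how much is needed.

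\paragraph{Approach and results.}
We consider $m$ nonnegatively correlated positions with common slash probability $p<1/2$. A factor model with the correct marginals is an \emph{$(A,B)$-fit} if, on all nonnegative portfolios, it understates variance by a factor of at most $A$ and overstates it by a factor of at most $B$. With $\phi$ and $\Phi$ denoting the standard normal density and distribution function, define
\begin{equation}\label{eq:gamma}
\Gamma(p)=\frac{p(1-p)}{\phi(\Phi^{-1}(p))^2}.
\end{equation}
As $p\to0$, $\Gamma(p)\sim1/(2p\log(1/p))$. A $(\Gamma(p),1)$-fit always exists. For fixed $p$ and fixed $A<\Gamma(p)$, the best worst-case value of $B$ jumps to order $m$. The jump occurs even when each position is correlated with only boundedly many others.

\begin{table}[ht]
\centering\small
\caption{The threshold at selected slash probabilities. The experiments of \citet{zhang2026} draw probabilities between $0.025$ and $0.07$.}
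\label{tab:gamma}
\begin{tabular}{@{}lccccc@{}}
\toprule
$p$ & $0.07$ & $0.05$ & $0.025$ & $0.01$ & $0.001$\\
\midrule
$\Gamma(p)$ & $3.6$ & $4.5$ & $7.1$ & $13.9$ & $88$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
First, we prove that \eqref{eq:gamma} is the exact threshold (Theorem~\ref{thm:threshold}). Second, we let $m$ and $p$ vary together. For $2\le B\le m/4$, the best worst-case $A$ is of order $\min\{\sqrt{m/B},1/p\}$, up to the square of its logarithm (Corollary~\ref{cor:frontier}). When the first term is the smaller, one common factor attains the upper bound. Third, for a single allocator who fixes a factor model and a safety multiplier before seeing rewards, the best product $AB$ determines the utility guarantee within a factor of four (Proposition~\ref{prop:utility}).

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:floor} and~\ref{sec:finite} treat large and finite markets. Section~\ref{sec:allocation} turns to portfolio choice, and Section~\ref{sec:scope} discusses consequences and limitations.

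\section{Modeling Context and Related Work}\label{sec:related}

Our question comes from restaking, and it also bears on the simulation of correlated binary variables. The proofs draw on the theory of Euclidean embeddings.

\subsection{Factor models of slashing and default}

The construction in \citet{zhang2026} comes from credit risk \citep{vasicek2002}. Their Proposition~5.3 bounds the regret from omitting positive covariance, and their experiments compare diagonal and low-rank estimates with the truth. In those experiments the truth is itself a factor model. We measure the error that remains when it is not. Our hard instances use discrete component faults, in the spirit of \citet{marshall1967}. Recent work shows that tail measures such as value at risk can be underestimated when dependence departs slightly from a Gaussian reference \citep{devecchi2026}. We instead optimize over all Gaussian models, and the failure already appears in second moments.

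\subsection{Attainable binary correlations}

Thresholding a Gaussian vector is a standard way to generate correlated binary data \citep{emrich1991}, and is a case of the normal-to-anything (NORTA) method. It is known that NORTA cannot match every feasible correlation matrix. In the simulations of \citet{ghosh2003}, exact failure becomes typical in high dimension, but a nearby attainable matrix performs well. \citet{chaganty2006} study which binary correlation matrices are feasible and find that thresholding covers a good range of them. \citet{embrechts2016} relate Bernoulli moments to tail-dependence matrices, and \citet{janssen2022} relate the latter to $\ell_1$ metrics. We know of no earlier result that determines the worst-case multiplicative error of the best threshold model over nonnegative portfolios.

\subsection{Embeddings and sketches}

The easy half of our threshold theorem keeps the first Hermite coefficient of the threshold function. This is the classical argument behind the constant $\Gamma(1/2)=\pi/2$ in Grothendieck-type inequalities \citep{rietz1974,nesterov1998}. Our contribution there is the converse. Expanders and counting are standard obstructions to Euclidean embedding \citep{linial1995,bourgain1985}. The labels in Lemma~\ref{lem:labels} combine random hyperplanes \citep{goemans1995,charikar2002} with the parity sketches of \citet{kushilevitz2000}.

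\section{Model}\label{sec:model}

\subsection{Slash laws and portfolio variance}

Let $F\in\{0,1\}^m$ record which positions are slashed. Its law is \emph{admissible} if $\Prob(F_j=1)=p\in(0,1/2)$ for all $j$ and its correlation matrix $C$ has nonnegative entries. Positions share a slash fraction $\alpha\in(0,1]$. A portfolio $x\ge0$ has gross claim $\alpha x\T F$, with variance $\sigma^2x\T Cx$, where $\sigma^2=\alpha^2p(1-p)$. Admissibility gives
\begin{equation}\label{eq:trivial}
\norm{x}_2^2\le x\T Cx\le\norm{x}_1^2\qquad(x\ge0).
\end{equation}
We write $u=\1/m$ for the equal-weight portfolio. Logarithms are natural.

\subsection{Factor models and fits}

Put $t=-\Phi^{-1}(p)>0$. A \emph{factor model} consists of unit vectors $v_1,\dots,v_m$ in a Euclidean space of any dimension. For a standard Gaussian vector $Z$, it sets
\[
\widehat F_j=\1\{\langle v_j,Z\rangle\le-t\}.
\]
This is the construction of \citet{zhang2026}, with idiosyncratic shocks included among the coordinates of $Z$. Loadings may have either sign. The correlation matrix of $\widehat F$ has the form $K_{jl}=f(\langle v_j,v_l\rangle)$, where $f$ depends only on $p$. The model is an \emph{$(A,B)$-fit} if
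\begin{equation}\label{eq:fit}
A^{-1}x\T Cx\le x\T Kx\le B\,x\T Cx\qquad\text{for all }x\ge0.
\end{equation}
Single-position portfolios force $A,B\ge1$. We call a fit \emph{conservative} if $A=1$. By \eqref{eq:trivial}, independence is always an $(m,1)$-fit, and perfect dependence is always a $(1,m)$-fit. Condition \eqref{eq:fit} is invariant under scaling $x$, so it does not depend on how much collateral reuse is allowed.

\begin{lemma}[Standard facts about thresholding]\label{lem:facts}
\leavevmode
\begin{enumerate}
\item[(a)] On $[-1,1]$, $f(r)=\sum_{h\ge1}a_hr^h$, where $a_h\ge0$, $\sum_ha_h=1$, $a_1=1/\Gamma(p)$, and $a_2=t^2a_1/2>0$.
\item[(b)] For $x\ge0$, let $w(x)=\sum_jx_jv_j$ and $M(x)=\sum_jx_jv_jv_j\T$. Then
\begin{equation}\label{eq:moments}
a_1\norm{w(x)}_2^2+a_2\norm{M(x)}_F^2\le x\T Kx\le a_1\norm{w(x)}_2^2+\norm{M(x)}_F^2,
\end{equation}
where $\norm{\cdot}_F$ is the Frobenius norm.
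\item[(c)] If $v_j$ and $v_l$ form an angle $\theta$, then $\Prob(\widehat F_l=1\mid\widehat F_j=1)$ equals
\begin{equation}\label{eq:angle}
\Psi(\theta):=p+(1-p)f(\cos\theta)=\frac{\int_\theta^\pi e^{-\psi(\omega)}\,d\omega}{\int_0^\pi e^{-\psi(\omega)}\,d\omega},
\qquad\psi(\omega)=\frac{t^2}{2}\tan^2\frac\omega2.
\end{equation}
In particular, $f$ is strictly increasing.
\item[(d)] $\pi/2\le\Gamma(p)\le\pi/(2p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand the standardized indicator in orthonormal Hermite polynomials, and let $a_h$ be the square of its $h$th coefficient. Mehler's formula and Parseval's identity give the series in (a). The values of $a_1$ and $a_2$ follow from $\E[Y\1\{Y\le-t\}]=-\phi(t)$ and $\E[(Y^2-1)\1\{Y\le-t\}]=t\phi(t)$ for standard normal $Y$.

By (a), $x\T Kx=\sum_ha_h\norm{\sum_jx_jv_j^{\otimes h}}^2$. Keeping two terms gives the lower bound in (b). The upper bound follows from $f(r)\le a_1r+r^2$ on $[-1,1]$.

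The identity of \citet{plackett1954} says that the joint slash probability has derivative $e^{-t^2/(1+r)}/(2\pi\sqrt{1-r^2})$ in the latent correlation $r$. That probability is $0$ at $r=-1$ and $p$ at $r=1$. Substituting $r=\cos\omega$ and $2/(1+\cos\omega)=1+\tan^2(\omega/2)$ gives (c).

The square $[-t,t]^2$ lies in the disc of radius $\sqrt2\,t$. Comparing their Gaussian measures gives $(1-2p)^2\le1-e^{-t^2}$, which is the lower bound in (d). The upper bound follows from $p\le\frac12e^{-t^2/2}$.
\end{proof}

\subsection{Operational dependencies}

A \emph{design} with $k$ layers consists of $k$ partitions of the positions. A layer is a type of infrastructure, such as operators or clients, and its parts are called \emph{components}. Write $G_i(j)$ for the component of layer $i$ that contains position $j$. The overlap matrix is
\[
O_{jl}=\tfrac1k\,\bigl|\{i:G_i(j)=G_i(l)\}\bigr|.
\]
A position is slashed when one of its components fails. We use two fault laws. Under the \emph{single-layer law}, one layer is chosen uniformly, its components fail independently with probability $p$, and no other component fails. Under the \emph{independent-fault law}, all components in all layers fail independently with probability $1-(1-p)^{1/k}$.

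\begin{lemma}[Correlation from overlap]\label{lem:overlap}
Both laws are admissible. The single-layer law has $C=O$. The independent-fault law has $\chi O\le C\le O$ entrywise, where
\[
\chi=\frac{1-p}{p}\log\frac1{1-p}\ge\max\{1-p,\log2\}.
\]
\end{lemma}

\begin{proof}
Both laws have marginals $p$. Under the first, $\Prob(F_j=F_l=1)=O_{jl}p+(1-O_{jl})p^2$. Under the second, $\Prob(F_j=F_l=0)=(1-p)^{2-O_{jl}}$, so
\[
C_{jl}=\frac{1-p}{p}\bigl[(1-p)^{-O_{jl}}-1\bigr].
\]
This is a convex function of $O_{jl}$ that fixes $0$ and $1$ and has slope $\chi$ at $0$. Finally, $-(1-p)\log(1-p)$ is concave and vanishes at $0$, so $\chi$ is nonincreasing in $p$ and is at least its value $\log2$ at $1/2$. The bound $\chi\ge1-p$ follows from $-\log(1-p)\ge p$.
\end{proof}

\section{Conservative Models and Correlation Floors}\label{sec:floor}

We first verify the operator--client example. We then show that a factor model without a floor can assign only a limited total amount of risk to the layers of a well-mixed design. That limit gives the exact threshold.

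\subsection{A two-layer benchmark}

Arrange $m=q^2$ positions in a grid, with $q\ge2$, and let the rows and the columns be the two layers. Under either fault law, $u\T Cu\le1/q$. Let $c_p\in[\chi/2,1/2]$ be the correlation of two distinct positions in one row, and put $r_p=f^{-1}(c_p)$.

\begin{proposition}[A floor from two layers]\label{prop:grid}
If $r_p\ge3/4$, every conservative fit satisfies $u\T Ku\ge f(2r_p-1)$. As $p\to0$, we have $r_p\to1$ and
\[
f(2r_p-1)\longrightarrow2\bigl[1-\Phi\bigl(\sqrt2\,\Phi^{-1}(3/4)\bigr)\bigr]\approx0.34.
\]
\end{proposition}

\begin{proof}
Two-position portfolios show that $K_{jl}\ge C_{jl}$. Hence positions in a common row or column have latent correlation at least $r_p$. Number the corners of a rectangle cyclically. Expanding $\norm{v_1-v_2+v_3-v_4}_2^2\ge0$ gives
\[
\langle v_1,v_3\rangle+\langle v_2,v_4\rangle\ge4r_p-2.
\]
Each term is therefore at least $4r_p-3\ge0$. Since $f$ is convex and increasing on $[0,1]$, the two diagonals have average model correlation at least $f(2r_p-1)$. Every pair in different rows and columns is a diagonal of exactly one rectangle, and all other entries of $K$ are at least $f(r_p)$. Averaging proves the first claim.

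The limit is the usual scaling of \citet{husler1989}. Substitute $\omega=2y/t$ in \eqref{eq:angle}. As $t\to\infty$, $\psi(2y/t)$ tends to $y^2/2$ from above. Dominated convergence gives $f(\cos(2z/t))\to2[1-\Phi(z)]$, locally uniformly in $z\ge0$. Since $c_p\to1/2$, we obtain $\arccos r_p\sim2\Phi^{-1}(3/4)/t$. The claim follows from $\arccos(2r_p-1)\sim\sqrt2\arccos r_p$.
\end{proof}

\subsection{A shared budget across layers}

Let $J$ be a uniformly random position and abbreviate $G_i=G_i(J)$. A design is \emph{$\lambda$-mixing} if, whenever $i\ne i'$, $X$ is a real function of $G_i$, and $Y$ is a real function of $G_{i'}$,
\[
|\Cov(X,Y)|\le\lambda\sqrt{\Var(X)\Var(Y)}.
\]
For a component $g$, let $u_g$ spread one unit evenly over its positions. Then $u_g\T Ou_g\ge1/k$. The next lemma shows that a model without a floor can assign only about $a_1/k$ to some component.

\begin{lemma}[Layer budget]\label{lem:budget}
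Let $0<\delta<1$, $k\ge2/\delta^3$, and $\lambda=\delta^4/(2k^4)$. Consider a $\lambda$-mixing design with $k$ layers and a factor model with $u\T Ku\le\lambda\min\{a_1,a_2\}$. Then some component $g$ satisfies
\[
u_g\T Ku_g\le\frac{a_1+3\delta}{(1-\delta)k}.
\]
\end{lemma}

The proof controls the two terms in the upper bound \eqref{eq:moments}. Near orthogonality of the layers limits the total of the first term. The second term involves positive semidefinite matrices, for which orthogonality is a much stronger condition, and its total is negligible after a few components are discarded.

\begin{proof}
\emph{Step 1: near orthogonality.}
Define
\[
w_i=\E[v_J\mid G_i]=w(u_{G_i}),\qquad M_i=\E[v_Jv_J\T\mid G_i]=M(u_{G_i}).
\]
These have Euclidean and Frobenius norms at most one, respectively, and $0\preceq M_i\preceq I$. Their means are $w(u)$ and $M(u)$, whose squared norms are at most $\lambda$ by \eqref{eq:moments}. Apply the mixing condition to each coordinate and sum using Cauchy--Schwarz. For $i\ne i'$ this gives
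\begin{equation}\label{eq:orth}
\E\langle w_i,w_{i'}\rangle\le2\lambda,\qquad\E\tr(M_iM_{i'})\le2\lambda.
\end{equation}

\step{Step 2: the linear term.}
Let $y=\sum_i\E\norm{w_i}_2^2$. Conditioning on $G_i$ in the $i$th summand shows that $y=\E\langle v_J,\sum_iw_i\rangle$. Since $v_J$ is a unit vector,
\[
y^2\le\E\Bigl\lVert\sum_iw_i\Bigr\rVert_2^2\le y+2k^2\lambda\le y+\delta.
\]
Hence $y\le1+\delta$. The matrix $v_Jv_J\T$ has Frobenius norm one, so the same argument gives $\sum_i\E\norm{M_i}_F^2\le2$. Let $\xi_i=\1\{\norm{M_i}_F\le\delta\}$, which is a function of $G_i$. Markov's inequality yields
\begin{equation}\label{eq:good}
\sum_i\E\xi_i\ge k-2/\delta^2\ge(1-\delta)k.
\end{equation}

\step{Step 3: the quadratic term.}
Put $\widetilde M=\sum_i\xi_iM_i$ and $z=\sum_i\E[\xi_i\norm{M_i}_F^2]$. Conditioning again gives $z=\E[v_J\T\widetilde Mv_J]$. We have $\xi_iM_i^2\preceq\delta\xi_iM_i$. Because $M_i^2\preceq M_i$ for every $i$, we also have
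\[
\norm{M_iM_{i'}}_F^2=\tr(M_i^2M_{i'}^2)\le\tr(M_iM_{i'}).
\]
Together with \eqref{eq:orth}, these facts give
\[
z^2\le\E[v_J\T\widetilde M^2v_J]
\le\delta z+\sum_{i\ne i'}\E\norm{M_iM_{i'}}_F
\le\delta z+k^2\sqrt{2\lambda}=\delta z+\delta^2.
\]
Thus $z\le2\delta$.

\step{Step 4: averaging.}
The upper bound in \eqref{eq:moments} implies
\[
\sum_i\E\bigl[\xi_i\,u_{G_i}\T Ku_{G_i}\bigr]\le a_1y+z\le a_1+3\delta.
\]
By \eqref{eq:good}, the left side is at least $(1-\delta)k\min_gu_g\T Ku_g$.
\end{proof}

\subsection{The exact threshold}

\begin{theorem}[Sharp threshold for a spurious floor]\label{thm:threshold}
Fix $p\in(0,1/2)$.
\begin{enumerate}
\item[(a)] Every admissible law has a $(\Gamma(p),1)$-fit.
\item[(b)] Let $1\le A<\Gamma(p)$. There are integers $k,s$ and a number $\varepsilon>0$, depending only on $p$ and $A$, with the following property. For every sufficiently large $m$, there is a $k$-layer design with at most $s$ positions per component such that every $(A,B)$-fit of its single-layer law satisfies
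\[
u\T Ku\ge\varepsilon,\qquad\text{although}\qquad u\T Cu\le s/m.
\]
In particular, $B\ge\varepsilon m/s$.
\item[(c)] Statement (b) holds for the independent-fault law when $1\le A<\chi\Gamma(p)$. This range always includes $A=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), choose unit vectors with Gram matrix $C$. Lemma~\ref{lem:facts}(a) gives $a_1r\le f(r)\le r$ on $[0,1]$, so $a_1C\le K\le C$ entrywise.

For (b), note that $a_1<1/A$. Choose $\delta\in(0,1)$ with $(a_1+3\delta)/(1-\delta)<1/A$, and take $k$ and $\lambda$ as in Lemma~\ref{lem:budget}. We use the Margulis--Gabber--Galil expanders: for every positive integer $r$, there is an $8$-regular undirected multigraph on $r^2$ vertices whose nontrivial adjacency eigenvalues are at most $5\sqrt2$ in absolute value \citep[Theorem~8.2]{hoory2006}. A fixed power of this graph has a degree $D_0$ independent of $r$, and the nontrivial eigenvalues of its transition matrix are at most $\lambda$ in absolute value.

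Put $s=D_0^{k-1}$ and $r=\lfloor\sqrt{m/s}\rfloor$. Create a \emph{core} position for each walk with $k-1$ edges in the powered graph, counted with multiplicity. Layer $i$ groups the walks by their $i$th vertex. There are $m_0=r^2s$ core positions, and each component contains $s$ of them. For a uniform walk, $(G_1,\dots,G_k)$ is a stationary Markov chain, so the core design is $\lambda$-mixing. Give each of the other $m-m_0$ positions its own component in every layer. Every row of $O$ sums to at most $s$, and hence $u\T Cu\le s/m$.

An $(A,B)$-fit has $u_g\T Ku_g\ge1/(kA)$ for every component. Lemma~\ref{lem:budget}, applied to the core, therefore forces $u_0\T Ku_0>\varepsilon_0:=\lambda\min\{a_1,a_2\}$, where $u_0$ is the equal-weight core portfolio. The triangle inequality for standard deviations gives
\[
\sqrt{u\T Ku}\ge\frac{m_0}{m}\sqrt{\varepsilon_0}-\Bigl(1-\frac{m_0}{m}\Bigr).
\]
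Since $m_0/m\to1$, we may take $\varepsilon=\varepsilon_0/2$.

For (c), Lemma~\ref{lem:overlap} gives $u_g\T Ku_g\ge\chi/(kA)$ and $C\le O$. Repeat the argument with $A/\chi$ in place of $A$. Finally, $\chi\Gamma(p)\ge(\pi/2)\log2>1$.
\end{proof}

\paragraph{Reading the threshold.}
Perfect dependence is a $(1,m)$-fit, so the order $m$ in part (b) is optimal. In the worst case, every fixed tolerance below $\Gamma(p)$ thus costs the same order of overstatement as a model that ignores the design entirely. Since $\chi\ge1-p$, independent component faults already force all but a fraction $p$ of the threshold.

\section{Finite Markets and Rare Slashing}\label{sec:finite}

Theorem~\ref{thm:threshold} fixes $p$ and lets the market grow. When slashing is very rare, $\Gamma(p)$ can exceed $m$, and market size becomes the limiting parameter. We give a one-factor construction for this regime and then show that arbitrarily many factors improve its worst-case error by at most a squared logarithm.

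\subsection{A one-factor benchmark}

\begin{proposition}[One-factor fit]\label{prop:one}
For $1<B\le m+1$, every admissible law has a $\bigl(2\sqrt{m/(B-1)},\,B\bigr)$-fit that uses one common factor and idiosyncratic shocks.
\end{proposition}

\begin{proof}
Put $\tau=\sqrt{m/(B-1)}\ge1$, and let $z$ maximize $\tau\1\T z-\frac12z\T Cz$ over $[0,1]^m$. Let $S=\{j:z_j<1\}$ and let $T$ be its complement. Optimality gives $(Cz)_j\ge\tau$ for $j\in S$ and $(Cz)_j\le\tau$ whenever $z_j>0$. In particular, $z\ne0$ and $0<z\T Cz\le\tau m$.

Split $x\ge0$ as $x_S+x_T$. For $j\in T$ we have $\sum_{l\in T}C_{jl}\le(Cz)_j\le\tau$. This row-sum bound and Cauchy--Schwarz give, respectively,
\[
x_T\T Cx_T\le\tau\norm{x_T}_2^2,\qquad
x_S\T Cx_S\ge\frac{(x_S\T Cz)^2}{z\T Cz}\ge\frac\tau m\norm{x_S}_1^2.
\]
Give the common factor loading $\sqrt{f^{-1}(1/\tau)}$ on $S$ and loading zero on $T$. Then
\[
x\T Kx=\norm{x_T}_2^2+(1-1/\tau)\norm{x_S}_2^2+\norm{x_S}_1^2/\tau.
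\]
By \eqref{eq:trivial} and nonnegativity of $C$, this is at most $(1+m/\tau^2)x\T Cx=B\,x\T Cx$. In the other direction,
\[
x\T Cx\le2x_T\T Cx_T+2x_S\T Cx_S\le2\tau\norm{x_T}_2^2+2\norm{x_S}_1^2\le2\tau\,x\T Kx.\qedhere
\]
\end{proof}

\subsection{Short descriptions of factor models}

The lower bound rests on a counting argument. Conditional slash probabilities above $1/N$ can be estimated from $O(\log^2N)$ bits per position, regardless of the number of factors. For $2\le N\le1/p$, define
\[
P_{jl}=\max\{1/N,\;p+(1-p)K_{jl}\}.
\]
The second entry of the maximum is a probability, and $K_{jl}\le1$. Therefore
\begin{equation}\label{eq:P}
K\le P\ \text{ entrywise},\qquad u\T Pu\le2/N+u\T Ku.
\end{equation}

\begin{lemma}[Short labels]\label{lem:labels}
Let $2\le N\le1/p$ and $L=120\log N$. There is a function $H:[0,1]\to[1/N,1]$, depending only on $p$ and $N$, with the following property. For every factor model and integer $n\ge1$, the positions can be given random labels in $\{0,1\}^n$ such that the matrix
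\begin{equation}\label{eq:Q}
Q_{jl}=H(\text{fraction of bits in which the labels of $j$ and $l$ differ})
\end{equation}
satisfies $\E[Q_{jl}/P_{jl}]\le\mu$ and $\E[P_{jl}/Q_{jl}]\le\mu$ for all $j,l$, where $\mu=2e^{L^2/(8n)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: sensitivity to the angle.}
Since $\Psi(0)=1$ and $\Psi(\pi/2)=p$, there is $\theta_0\in(0,\pi/2]$ with $\Psi(\theta_0)=1/N$. The function $\psi$ is convex with $\psi(0)=0$, so $\psi(\theta+\omega)\ge\psi(\theta)+\psi(\omega)$ whenever $\theta+\omega<\pi$. By \eqref{eq:angle}, $\Psi(\theta)\le e^{-\psi(\theta)}$. Hence
\[
t^2\theta_0^2/8\le\psi(\theta_0)\le\log N.
\]
For $0\le\omega\le4\theta_0/3$, we have $\cos(\omega/2)\ge1/2$, and so
\[
\psi'(\omega)=\frac{t^2\sin(\omega/2)}{2\cos^3(\omega/2)}\le2t^2\omega\le\frac{64\log N}{3\theta_0}=:\nu.
\]
It follows that, for $\theta\le\theta_0$,
\begin{equation}\label{eq:hazard}
\frac{\Psi(\theta)}{|\Psi'(\theta)|}=\int_\theta^\pi e^{\psi(\theta)-\psi(\omega)}\,d\omega
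\ge\int_0^{\theta_0/3}e^{-\nu y}\,dy=\frac{1-N^{-64/9}}{\nu}\ge\frac{\theta_0}{22\log N}.
\end{equation}

\step{Step 2: one bit.}
Draw a Poisson number, with mean $\pi/(2\theta_0)$, of independent standard Gaussian vectors. The bit of position $j$ is the parity of the number that have positive inner product with $v_j$. Each Gaussian vector separates two loadings at angle $\theta$ with probability $\theta/\pi$. The number that separate them is thus Poisson with mean $\theta/(2\theta_0)$, and their bits differ with probability
\[
\Delta(\theta)=\tfrac12\bigl(1-e^{-\theta/\theta_0}\bigr).
\]

\step{Step 3: decoding.}
Define $H(\Delta(\theta))=\Psi(\theta)$ for $\theta\le\theta_0$, and $H=1/N$ on $[\Delta(\theta_0),1]$. On $[0,\theta_0]$ we have $\Delta'\ge1/(2e\theta_0)$. By \eqref{eq:hazard}, $\log H$ is Lipschitz with constant $44e\log N\le L$.

Form labels from $n$ independent repetitions of Step~2. For a pair at angle $\theta$, we have $P_{jl}=H(\Delta(\theta))$ and $Q_{jl}=H(\widehat\Delta)$, where $\widehat\Delta$ averages $n$ independent Bernoulli variables of mean $\Delta(\theta)$. Both ratios are at most $e^{L|\widehat\Delta-\Delta(\theta)|}$. Hoeffding's lemma bounds the expectation of this quantity by $2e^{L^2/(8n)}$.
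\end{proof}

\subsection{The accuracy frontier}

\begin{theorem}[Lower bound for any number of factors]\label{thm:finite}
Let $2\le N\le\min\{m,1/p\}$ and let $k\ge1$ be an integer. There is a $k$-layer design on $m$ positions such that, under either fault law, every $(A,B)$-fit satisfies
\[
A\Bigl(1+\frac{BN^2}{m}\Bigr)\ge10^{-10}\,\frac{N^{1-240/\sqrt k}}{k}.
\]
\end{theorem}

We choose a random design whose components have about $N$ positions on average. No short labeling can detect most of its layers. Every factor model has such a labeling, so it misses the dependence within part of some component.

\begin{proof}
Set $q=\lceil m/N\rceil$, so that $m/N\le q\le2m/N\le m$. Take $L$, $H$, and $\mu$ from Lemma~\ref{lem:labels} with $n=\lceil L\sqrt k/4\rceil$, and put $\beta=4n/k+8$. Then
\begin{equation}\label{eq:constants}
\mu^2e^\beta=4\exp\Bigl(\frac{L^2}{4n}+\frac{4n}{k}+8\Bigr)\le4e^{12}N^{240/\sqrt k}.
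\end{equation}
For a design, a matrix $Q$, a layer $i$, and a position $j$, define
\[
\deg_Q(i,j)=\sum_{l<j:\;G_i(l)=G_i(j)}Q_{jl}.
\]

\step{Step 1: a design that defeats every labeling.}
In each layer, assign each position independently and uniformly to one of $q$ components. Fix a labeling by $n$-bit strings, with matrix $Q$ given by \eqref{eq:Q}. Call $(i,j)$ \emph{crowded} if
\[
\deg_Q(i,j)\ge e^\beta N\,u\T Qu.
\]
Reveal the assignments layer by layer, in increasing order of $j$. Given all earlier assignments, $\deg_Q(i,j)$ has mean $q^{-1}\sum_{l<j}Q_{jl}$. By Markov's inequality, the conditional probability that $(i,j)$ is crowded is at most
\[
\rho_j=\frac{\sum_{l<j}Q_{jl}}{q\,e^\beta N\,u\T Qu},
\qquad\text{and}\qquad
\sum_j\rho_j\le\frac{m^2}{2qe^\beta N}\le\frac m2e^{-\beta}.
\]
If $X$ counts the crowded pairs, iterated conditioning gives
\[
\E e^{\beta X}\le\prod_j(1+e^\beta\rho_j)^k\le e^{km/2}.
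\]
There are $2^{nm}$ labelings. The probability that any of them has $X\ge km/4$ is therefore at most
\[
2^{nm}e^{km/2-\beta km/4}\le e^{-3km/2}<\tfrac12.
\]
Also, $\E[u\T Ou]\le1/m+1/q\le2N/m$, so $u\T Ou\le4N/m$ with probability at least $1/2$. We can thus fix a design for which $u\T Ou\le4N/m$ and every labeling has fewer than $km/4$ crowded pairs.

\step{Step 2: from labelings to factor models.}
Take an $(A,B)$-fit of either law and write $\Lambda=1+BN^2/m$. Since $C\le O$, we have $u\T Ku\le4BN/m$. Then \eqref{eq:P} gives $N\,u\T Pu\le4\Lambda$. Draw labels as in Lemma~\ref{lem:labels}. With probability at least $2/3$,
\begin{equation}\label{eq:meanQ}
N\,u\T Qu\le12\mu\Lambda.
\end{equation}

Put $D=144\mu^2e^\beta\Lambda$, and call $(i,j)$ \emph{heavy} if $\deg_P(i,j)\ge D$. This property does not depend on the labels. For a heavy pair, Cauchy--Schwarz gives
\[
\frac{\deg_P(i,j)}{\deg_Q(i,j)}\le\sum_{l<j:\;G_i(l)=G_i(j)}\frac{P_{jl}}{\deg_P(i,j)}\cdot\frac{P_{jl}}{Q_{jl}}.
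\]
The right side has expectation at most $\mu$. Call a heavy pair \emph{lost} if the left side exceeds $12\mu$, which happens with probability at most $1/12$. With probability at least $2/3$, at most $km/4$ pairs are lost.

Choose a labeling for which this event and \eqref{eq:meanQ} both hold. A heavy pair that is not lost has $\deg_Q(i,j)\ge12\mu e^\beta\Lambda$, so it is crowded. By Step~1, fewer than $km/2$ pairs are heavy.

\step{Step 3: an understated portfolio.}
More than $km/2$ pairs are not heavy, and there are at most $kq$ components. Some component, say in layer $i$, therefore contains a set $S$ of at least $m/(2q)\ge N/4$ positions $j$ with $\deg_P(i,j)<D$. By \eqref{eq:P} and Lemma~\ref{lem:overlap},
\[
\1_S\T K\1_S\le\1_S\T P\1_S\le(1+2D)|S|\le3D|S|,
\qquad
\1_S\T C\1_S\ge\frac{|S|^2}{2k}.
\]
Hence $A\ge N/(24kD)$. Substituting \eqref{eq:constants} completes the proof, since $24\cdot576\,e^{12}<10^{10}$.
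\end{proof}

A bounded number of layers already gives an exponent arbitrarily close to one. Letting the number of layers grow slowly gives the following bounds.

\begin{corollary}[Optimal worst-case accuracy]\label{cor:frontier}
Let $m\ge8$ and $p\in(0,1/2)$. For each criterion below, minimize over $(A,B)$-fits and then take the worst admissible law. The result lies between $cN/\log^2N$ and $4N$, where $c>0$ is an absolute constant.
\begin{center}\upshape
\begin{tabular}{@{}ll@{}}
\toprule
Criterion & $N$\\
\midrule
Understatement $A$, for a given $B\in[2,m/4]$ & $\min\{\sqrt{m/B},\,1/p\}$\\
Two-sided error $\max\{A,B\}$ & $\min\{m^{1/3},\,1/p\}$\\
Distortion $AB$ & $\min\{m^{1/2},\,1/p\}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
If $N=1/p$, the upper bounds follow from Theorem~\ref{thm:threshold}(a) and Lemma~\ref{lem:facts}(d). Otherwise apply Proposition~\ref{prop:one} with the given $B$, with $B=m^{1/3}$, and with $B=2$, respectively.

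For the lower bounds, take $k=\lceil(240\log N)^2\rceil$ in Theorem~\ref{thm:finite}. This gives $A(1+BN^2/m)\ge c'N/\log^2N$ for an absolute $c'>0$. In the first row, $1+BN^2/m\le2$. In the second, either $B>N$ or the same inequality holds. In the third, $1+BN^2/m\le2B$.
\end{proof}

\section{Individual Allocation}\label{sec:allocation}

A variance error matters if rewards can draw the allocator toward the misjudged portfolio. Fix capital $W>0$, a reuse cap $\kappa\in[1,m]$, and risk sensitivity $\eta>0$, and put $d=\alpha p$. The single-allocator problem of \citet{zhang2026} is to maximize
\[
U_C(x)=\sum_j\frac{R_jx_j}{b_j+x_j}-d\norm{x}_1-\frac{\eta\sigma^2}{2}x\T Cx
\quad\text{subject to}\quad0\le x_j\le W,\ \ \norm{x}_1\le\kappa W.
\]
Here $R_j>0$ are reward pools and $b_j>0$ are background stakes. The objective is strictly concave; let $x^\star$ be its maximizer.

Suppose the allocator instead maximizes $U_{\gamma K}$, where $K$ comes from a factor model and $\gamma>0$ is a safety multiplier. Let $\widehat x$ be its choice. Define the \emph{guarantee}
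\[
\mathcal G(K,\gamma)=\inf\bigl\{U_C(\widehat x)/U_C(x^\star):\ R_j,b_j>0,\ U_C(x^\star)>0\bigr\}.
\]
Thus $K$ and $\gamma$ may depend on the whole slash law, but are fixed before rewards and background stakes are seen.

\begin{proposition}[Distortion determines the guarantee]\label{prop:utility}
Let $A$ and $B$ be the smallest constants for which a factor model is an $(A,B)$-fit of an admissible law. With $\varphi(\tau)=\max\{0,\tau(2-\tau)\}$,
\[
\mathcal G(K,A)\ge\frac1{AB},\qquad
\mathcal G(K,\gamma)\le\min\Bigl\{\varphi\Bigl(\frac A\gamma\Bigr),\ \varphi\Bigl(\frac1{B\gamma}\Bigr)\Bigr\}.
\]
Consequently, $1/(AB)\le\sup_\gamma\mathcal G(K,\gamma)\le4/(AB)$.
\end{proposition}

\begin{proof}
By \eqref{eq:moments}, $x\T Kx\ge a_2\norm{x}_2^2$ for $x\ge0$. Hence $x\T Cx/x\T Kx$ attains its maximum $A$ and its minimum $1/B$ over nonzero $x\ge0$.

Take $\gamma=A$. The portfolio $x^\star/(AB)$ is feasible, and reward net of expected claims is concave and vanishes at zero. Since $x\T Cx\le A\,x\T Kx\le AB\,x\T Cx$,
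\[
U_C(\widehat x)\ge U_{AK}(\widehat x)\ge U_{AK}\Bigl(\frac{x^\star}{AB}\Bigr)\ge\frac{U_C(x^\star)}{AB}.
\]

For the upper bound, let $y$ attain either extreme ratio and put $\tau=y\T Cy/(\gamma\,y\T Ky)$. Then $\tau$ is $A/\gamma$ or $1/(B\gamma)$. Differentiating the ratio gives $(Cy)_j=\tau\gamma(Ky)_j$ whenever $y_j>0$. Scale $y$ down until $y$ and $\tau y$ are feasible and $\eta\sigma^2\tau\gamma|(Ky)_j|\le d/2$ for all $j$. Give every position background stake $b$, and set
\[
R_j=\begin{cases}\bigl(d+\eta\sigma^2(Cy)_j\bigr)(b+\tau y_j)^2/b,&y_j>0,\\ bd/2,&y_j=0.\end{cases}
\]
At $\tau y$, the gradient of $U_{\gamma K}$ vanishes on the support of $y$ and is nonpositive elsewhere. Therefore $\widehat x=\tau y$. As $b\to\infty$,
\[
U_C(y)\to\frac{\eta\sigma^2}{2}y\T Cy>0,\qquad U_C(\tau y)\to\tau(2-\tau)\frac{\eta\sigma^2}{2}y\T Cy.
\]
Since $U_C(x^\star)\ge U_C(y)$, the guarantee is at most $\varphi(\tau)$.

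Finally, if $\gamma\le A/2$, then $\varphi(A/\gamma)=0$. Otherwise $\varphi(1/(B\gamma))\le2/(B\gamma)\le4/(AB)$.
\end{proof}

\begin{corollary}[Cost of using a factor model]\label{cor:utility}
\leavevmode
\begin{enumerate}
\item[(a)] Let $m\ge8$ and $N=\min\{\sqrt m,1/p\}$. Every admissible law has a factor model and multiplier with guarantee at least $1/(4N)$. For some independent-fault law, every such choice has guarantee at most $O(\log^2N/N)$.
\item[(b)] Fix $p$ with $\Gamma(p)>2$, and use no multiplier, so that $\gamma=1$. For every large $m$, there is an admissible law for which every factor model has guarantee at most $c(p)/m$, where $c(p)$ depends only on $p$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) combines Proposition~\ref{prop:utility} with the last row of Corollary~\ref{cor:frontier}, whose lower bound was proved for either fault law. For (b), use the law from Theorem~\ref{thm:threshold}(b) with tolerance $2$. A model whose smallest $A$ is at least $2$ has guarantee at most $\varphi(A)=0$. Any other model has $B\ge\varepsilon m/s$, and its guarantee is at most $2/B$.
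\end{proof}

The condition in part (b) holds at every probability in Table~\ref{tab:gamma}.

\section{Implications, Scope, and Limitations}\label{sec:scope}

\paragraph{More data cannot remove the error.}
Our lower bounds give the modeler the exact slash law and unlimited factors. A floor reported by a conservative factor scenario is therefore not, by itself, evidence of a market-wide shock. It can result from fitting several overlapping local dependencies at once.

\paragraph{Keeping the allocation theory.}
The uniqueness and convergence theorems of \citet{zhang2026} require only that the covariance be positive semidefinite, and our results leave them intact. A protocol that knows its components can insert the covariance from Lemma~\ref{lem:overlap} directly. It can also mix scenarios: the single-layer law is exactly an equal mixture of $k$ factor models, one for each layer. The loss arises when all layers must share one Gaussian score per position.

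\paragraph{Scope.}
The results concern worst-case laws, variance, and models that preserve a common marginal probability. They do not say that current protocols resemble the hard designs. The constants in Theorems~\ref{thm:threshold} and~\ref{thm:finite} are far from practical market sizes, although Proposition~\ref{prop:grid} shows the mechanism on small grids. The utility bounds concern one allocator whose risk model is fixed before rewards are known. The threshold for fixed $p$ is exact, while the finite-market bounds leave a factor of order $\log^2N$ open.

\section{Conclusion}

Gaussian thresholding always yields a valid slash distribution, but it can represent overlapping operational faults poorly. For nonnegatively correlated positions with common probability $p<1/2$, the least worst-case understatement compatible with bounded overstatement is exactly $p(1-p)/\phi(\Phi^{-1}(p))^2$. In finite markets, using either the true correlation matrix as the latent matrix or a single common factor is worst-case optimal up to a squared logarithm. Any larger improvement with the correct marginals requires a different family of dependence models.

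\section*{Use of generative AI}
This manuscript, including its proofs, was produced by an AI system.

\end{document}
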